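# Structure-based Categorisation of Bayesian Network Parameters without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt and Renooij gave graphical conditions under which an output probability of a Bayesian network increases with a parameter, decreases with it, or can be computed without it. We give a short proof of all these guarantees that uses no derivatives. The proof allows zero parameters and needs only that the evidence has positive probability. Its one lemma shows that, under their d-separation condition, the hypothesis variables outside the family of the varied variable contribute just a constant factor. The signs then follow from which sums contain the parameter. For each of the five classes that Bolt and Renooij mark as unpredictable, we also exhibit, on one four-node graph, a parameter whose effect has either sign depending on the quantification.

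## 1 Introduction

A *Bayesian network* describes a joint distribution by means of an acyclic directed graph and a table of conditional probabilities for each variable [9]. The entries of these tables are the network's parameters. Since they are usually estimates, it is important to know how an output responds when one of them is changed. Sometimes the direction of the response is the same for all values of the other parameters, and can be read from the graph and the query.

Bolt, De Bock and Renooij identified several such cases and used them for inference in credal networks [1]. Bolt and Renooij extended these to a categorisation of all parameters [2]. For their central result, on hypothesis variables, they expand the output in terms of seven constants, apply the quotient rule, and use d-separation to cancel the negative term of the derivative. A second expansion handles evidence variables, and two further cases are taken from [1]. The claims that the remaining classes are unpredictable are stated without proof. We know of no other published proof of the categorisation.

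In this paper we replace both expansions by one lemma. It shortens the hypothesis to the part that concerns the varied variable and its parents. The output then has the form $c\cdot\alpha/(\alpha+\beta)$, where $c$ is constant and each parameter of that variable occurs in at most one of the sums $\alpha$ and $\beta$. No negative term arises, so nothing has to be cancelled. The only external result we use is the soundness of d-separation.

The ingredients have earlier sources. That probabilities of events are linear in the entries of one table is standard; see, for example, [5]. Chan and Darwiche studied parameter changes through the odds of a query [3], which is the role of $\alpha$ and $\beta$ here. Our lemma is a directly proved instance of the known principle that d-separation identifies tables that are irrelevant to a query [4,6,10], applied with part of the hypothesis treated as evidence. Huang and Darwiche have also obtained a constant factor from d-separation, for the different problem of unit selection [8].

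## 2 Preliminaries

### 2.1 Networks and Notation

We largely keep the notation of [2]. A Bayesian network has a finite set $\mathbf V$ of variables, each with finitely many values. The parents of $V$ are denoted by $pa(V)$, its descendants by $de(V)$, and its *family* by $fa(V)=\{V\}\cup pa(V)$. The conditional probability table (CPT) of $V$ has a *row* for each assignment $\pi$ to $pa(V)$. This row is a distribution over the values $v$ of $V$, with parameters $\theta(v|\pi)$. A choice of all CPTs is a *quantification*.

We write $\sim$ for assignments that agree on their common variables, and $\not\sim$ for those that do not. The probability of an assignment to all of $\mathbf V$ is the product of the parameters that agree with it, one from each CPT. The event that an assignment $\mathbf y$ does not hold is written $\neg\mathbf y$.

For disjoint sets of variables, $\langle\mathbf X,\mathbf Y|\mathbf Z\rangle_d$ states that $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$; this is true if $\mathbf X$ or $\mathbf Y$ is empty. *Soundness* of d-separation [6,9] means that, for every quantification,

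$$\langle\mathbf X,\mathbf Y|\mathbf Z\rangle_d \ \text{ and }\ \Pr(\mathbf z)>0 \quad\text{imply}\quad \Pr(\mathbf{xyz})=\Pr(\mathbf x|\mathbf z)\Pr(\mathbf{yz}).$$

### 2.2 Queries and Backbone Networks

We consider an output $\Pr(\mathbf h|\mathbf e)$, for disjoint sets $\mathbf H$ of hypothesis variables and $\mathbf E$ of evidence variables, and put $\mathbf R=\mathbf V\setminus(\mathbf H\cup\mathbf E)$.

A variable is *barren* for $\Pr(\mathbf y)$ if $\mathbf y$ assigns a value neither to it nor to any of its descendants. Barren variables can be summed out, children before parents, each giving a factor 1. Their CPTs thus drop out of $\Pr(\mathbf y)$.

In [2] the network is first reduced to its *backbone* for the query. Arcs leaving evidence variables are absorbed, and variables are deleted if they are barren for $\Pr(\mathbf{he})$ or if d-separation shows them to be irrelevant. Our proofs of the guarantees do not use this reduction. The examples in Section 6 are backbones.

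### 2.3 Sensitivity Functions

The *sensitivity function* of a parameter $x=\theta(v|\pi)$ expresses $\Pr(\mathbf h|\mathbf e)$ in terms of $x$, for those $x$ with $\Pr(\mathbf e)>0$. The other entries of the same row are *co-varied* so that the row sums to 1, and all other rows are fixed. For binary $V$ the other entry is $1-x$; for non-binary $V$ we allow any co-variation scheme. As in [2], the words increasing and decreasing are meant non-strictly.

## 3 The Categorisation and a Reduction of the Query

A parameter has property '+' if its sensitivity function is increasing, and property '−' if it is decreasing. It has property '∗' if it occurs in neither of the sums of products for $\Pr(\mathbf{he})$ and $\Pr(\mathbf e)$, once barren variables are summed out of each.

The categorisation in [2] uses one d-separation condition for $V\in\mathbf H$ and another for $V\in\mathbf E$. Both can be written as

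$$\big\langle\, \mathbf H\setminus fa(V),\ \mathbf R\cap pa(V)\ \big|\ \mathbf E\cup(\mathbf H\cap fa(V))\,\big\rangle_d. \tag{S}$$

**Table 1.** The categorisation from [2] of a parameter $\theta(v|\pi)$ of $V$, for the output $\Pr(\mathbf h|\mathbf e)$.

| Line | Variable | Conditions | Category |
|---|---|---|---|
| 1 | $V\in\mathbf R$ | none | ? |
| 2 | $V\in\mathbf H$, $de(V)\cap\mathbf E=\emptyset$ | $v\pi\sim\mathbf h$ | + |
| 3 | | $v\pi\not\sim\mathbf h$ | ∗ |
| 4 | $V\in\mathbf H$, $de(V)\cap\mathbf E\neq\emptyset$ | $V$ non-binary | ? |
| 5 | | $V$ binary, $\pi\not\sim\mathbf h$ | ? |
| 6 | | $V$ binary, $\pi\sim\mathbf h$, (S) fails | ? |
| 7 | | $V$ binary, $\pi\sim\mathbf h$, (S) holds, $v\sim\mathbf h$ | + |
| 8 | | $V$ binary, $\pi\sim\mathbf h$, (S) holds, $v\not\sim\mathbf h$ | − |
| 9 | $V\in\mathbf E$ | $v\not\sim\mathbf e$ | ∗ |
| 10 | | $v\sim\mathbf e$, $\pi\not\sim\mathbf h$ | − |
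| 11 | | $v\sim\mathbf e$, $\pi\sim\mathbf h$, (S) fails | ? |
| 12 | | $v\sim\mathbf e$, $\pi\sim\mathbf h$, (S) holds | + |

**Theorem 1** *Table 1 is correct in the following sense.*

*(i) In every Bayesian network, for every quantification and co-variation scheme, a parameter that meets the conditions of a line marked '+', '−' or '∗' has that property. Sensitivity functions are taken where $\Pr(\mathbf e)>0$.*

*(ii) The conditions of a line marked '?' do not determine a sign. Some backbone has a parameter meeting them whose sensitivity function is strictly increasing under one quantification and strictly decreasing under another.*

Part (i) comprises Propositions 1–6 of [2] and is proved in Sections 4 and 5. Part (ii) is proved in Section 6.

Fix a variable $V$ and all CPTs other than that of $V$. The probability of an event is the sum of the products belonging to the complete assignments in that event. This gives the following.

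**Observation** *The probability of any event is a linear combination of the parameters of $V$ with fixed non-negative coefficients. If the event excludes $v\pi$, then $\theta(v|\pi)$ is absent from it.*

Let $\mathbf g$ be the restriction of $\mathbf h$ to $\mathbf H\cap fa(V)$. Unlike $\mathbf h$, it is decided by every assignment $v\pi$ to the family: $v\pi$ implies $\mathbf g$ if $v\pi\sim\mathbf h$, and excludes $\mathbf g$ otherwise. Condition (S) allows us to replace $\mathbf h$ by $\mathbf g$.

**Lemma 1** *Let $V\in\mathbf H\cup\mathbf E$ satisfy (S). There is a constant $c\ge0$ such that, for every CPT of $V$ with $\Pr(\mathbf e)>0$,*

$$\Pr(\mathbf h|\mathbf e)=c\cdot\frac{\alpha}{\alpha+\beta},\qquad\text{where }\ \alpha=\Pr(\mathbf{ge}),\quad \beta=\Pr(\neg\mathbf g,\mathbf e).$$

*In particular, a change of this CPT that increases $\alpha$ and decreases $\beta$ increases $\Pr(\mathbf h|\mathbf e)$.*

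**Proof** Let $Q$ be the distribution of the network in which every row of the CPT of $V$ is made uniform. Put $c=Q(\mathbf h|\mathbf{ge})$, or $c=0$ if $Q(\mathbf{ge})=0$. For each assignment $\mathbf r$ to $\mathbf R\cap pa(V)$, condition (S) gives

$$Q(\mathbf{hre})=c\cdot Q(\mathbf{gre}),$$

where both sides vanish if $Q(\mathbf{ge})=0$. The assignments $\mathbf{hre}$ and $\mathbf{gre}$ fix the whole family of $V$ at the same values $v\pi$. Restoring the CPT of $V$ therefore multiplies both probabilities by the same number $k\cdot\theta(v|\pi)$, where $k$ is the number of values of $V$. Hence $\Pr(\mathbf{hre})=c\cdot\Pr(\mathbf{gre})$. Now sum over $\mathbf r$ and divide by $\Pr(\mathbf e)=\alpha+\beta$. $\square$

## 4 Categorisation of the Parameters of Hypothesis Variables

### 4.1 Variables without Descendants in $\mathbf E$

For lines 2 and 3 only the numerator of the output matters, as was already observed in [2].

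**Proposition 1** *Let $V\in\mathbf H$ have no descendant in $\mathbf E$. Then $\theta(v|\pi)$ has property '+' if $v\pi\sim\mathbf h$, and property '∗' otherwise.*

**Proof** The variable $V$ is barren for $\Pr(\mathbf e)$, so its CPT drops out of $\Pr(\mathbf e)$. By the Observation, parameters with $v\pi\not\sim\mathbf h$ are absent from $\Pr(\mathbf{he})$ as well. If $v\pi\sim\mathbf h$, these absent parameters include all other entries of the row, so $\Pr(\mathbf{he})$ increases with $\theta(v|\pi)$. $\square$

### 4.2 Variables with Descendants in $\mathbf E$

For lines 7 and 8, one entry of the row can affect only $\alpha$, and the other only $\beta$.

**Proposition 2** *Let $V\in\mathbf H$ be binary and satisfy (S), and let $\pi\sim\mathbf h$. Then $\theta(v|\pi)$ has property '+' if $v\sim\mathbf h$, and property '−' otherwise.*

**Proof** Name the values of $V$ so that $v\sim\mathbf h$ and $\bar v\not\sim\mathbf h$. Then $v\pi$ implies $\mathbf g$ and $\bar v\pi$ excludes it. By the Observation, $x=\theta(v|\pi)$ is absent from $\beta$, and $1-x=\theta(\bar v|\pi)$ is absent from $\alpha$. Raising $x$ thus increases $\alpha$ and decreases $\beta$. By Lemma 1 the output is increasing in $x$, and hence decreasing in $1-x$. $\square$

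## 5 Categorisation of the Parameters of Evidence Variables

For lines 9, 10 and 12, only one entry of each row can affect the output.

**Proposition 3** *Let $V\in\mathbf E$. Then $x=\theta(v|\pi)$ has*

*(a) property '∗' if $v\not\sim\mathbf e$;*

*(b) property '−' if $v\sim\mathbf e$ and $\pi\not\sim\mathbf h$;*

*(c) property '+' if $v\sim\mathbf e$, $\pi\sim\mathbf h$ and (S) holds.*

**Proof** By the Observation, a parameter with $v\not\sim\mathbf e$ is absent from the probability of every event that implies $\mathbf e$. This proves (a), and shows that co-variation has no effect in (b) and (c).

In (b), $x$ is absent from $\Pr(\mathbf{he})$ while $\Pr(\mathbf e)$ increases with $x$, so their quotient decreases.

In (c), $v\pi$ implies $\mathbf g$. So $x$ is absent from $\beta$ while $\alpha$ increases with $x$, and Lemma 1 applies. $\square$

This completes the proof of Theorem 1(i).

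## 6 The Parameters in Category '?'

One graph suffices for all five remaining lines.

**Proposition 4** *Theorem 1(ii) holds for lines 1, 4, 5, 6 and 11.*

**Proof** Take binary variables $R,A,B,E$, with arcs $A\to B\to E$ and an arc from $R$ to each of $A$, $B$ and $E$. This is a backbone for the output $\Pr(ab|e)$. Condition (S) fails for $A$ because of the arc $R\to B$, and for $E$ because of the arc $R\to A$.

Let all rows be uniform, except for the two rows determined by

- quantification I: $\theta(b|ra)=1$ and $\theta(e|r\bar b)=0$;
- quantification II: $\theta(b|ra)=0$ and $\theta(e|r\bar b)=1$.

Multiplied by 16, the probabilities of $rabe,\ ra\bar be,\ r\bar abe,\ r\bar a\bar be$ are $2,0,1,0$ under I and $0,4,1,2$ under II. The four corresponding terms for $\bar r$ all equal 1. Changing a parameter from $\frac12$ to $x$ multiplies the terms that contain it by $2x$, and those that contain the other entry of its row by $2(1-x)$. This gives the following sensitivity functions.

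| Line | Parameter $x$ | Under I | Under II |
|---|---|---|---|
| 1 | $\theta(r)$ | $(1+x)/(4-x)$ | $(1-x)/(4+3x)$ |
| 5 | $\theta(\bar b\mid r\bar a)$ | $3/(8-2x)$ | $1/(10+2x)$ |
| 6 | $\theta(a\mid r)$ | $(1+4x)/(6+2x)$ | $1/(10+2x)$ |
| 11 | $\theta(e\mid rb)$ | $(1+4x)/(4+6x)$ | $1/(10+2x)$ |

On $[0,1]$, each function under I is strictly increasing and each function under II is strictly decreasing.

For line 4, split $\bar a$ into two or more values that share its probability and inherit its rows in the CPT of $B$. Only their total probability affects the output. Under any co-variation scheme, $\theta(a|r)$ therefore keeps the two functions listed for line 6. $\square$

Category '?' is a statement about a class of parameters. It cannot be read as saying that both signs occur for every such parameter in every backbone. For example, in the backbone $E\leftarrow A\to R\to B$ we have

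$$\Pr(ab|e)=\Pr(a|e)\sum_{r'}\theta(r'|a)\,\theta(b|r').$$

The parameter $\theta(r|\bar a)$ belongs to line 1, yet its sensitivity function is constant under every quantification. We do not attempt to determine all individual '?' parameters for which both signs occur.

## 7 Discussion

All guarantees in the categorisation of Bolt and Renooij follow from checking which sums contain a parameter, after at most one application of d-separation. The proof also explains why their two d-separation conditions have the same form. Each allows the hypothesis to be shortened to an event that the family of the varied variable decides.

Another route would start from the closed formula for the partial derivative of an output, due to Greiner, Grove and Schuurmans [7] and to Darwiche [5]. That route still needs a d-separation argument to find the sign. It also needs the formula itself, the chain rule for co-variation, and a separate treatment of zero parameters, since the formula divides by the parameter. Lemma 1 avoids these three steps.

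Finally, the '+' case of Proposition 2 uses that $V$ is binary only to ensure that the rest of the row does not increase with $x$. The same proof therefore gives property '+' for a non-binary $V\in\mathbf H$, provided that (S) holds, $v\pi\sim\mathbf h$, and every co-varied entry is decreasing in $x$. Proportional co-variation meets this last requirement.
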